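# Inverse Optimal Control Beyond Quadratic Costs for Underactuated Linear Systems with Controlled Poisson Jumps: Generic Rigidity and Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which running costs, quadratic or not, make a given feedback optimal for a linear jump-diffusion with $n$ states and $2\le m<n$ inputs. If the control enters only the drift, these costs form an infinite-dimensional family. We prove two theorems showing that control-dependent jumps can remove all but finitely many dimensions.

First, let the jump measure be finite and atomless. For a dense $G_\delta$ set of stabilizable systems, the gain of a linear quadratic expert is optimal for a continuous, quadratically bounded cost $q(x)+r(u)$ only if $q$ and $r$ are quadratic forms. When the control weight is known, the state cost is then unique if and only if $n\le 2m-1$.

Second, we treat nonlinear Lipschitz experts with known control weight. Here there are finitely many jump types, the diffusion is uncontrolled, and the jumps depend on the control sufficiently weakly. Generically, with at least $(n-m)/(m-1)$ jump types, the equivalent state costs with regular $C^1$ value functions lie in an affine space of dimension at most $\max\{0,\frac{n(n+1)}2-mn\}$. The generic conditions are explicit rank tests. For $n\le 2m-1$ the true cost is therefore identified, with Lipschitz stability when the value functions are $C^2$ with uniformly bounded Hessians.

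## 1 Introduction

In many applications a decision changes both the trend of a system and its exposure to sudden shocks. Linear systems with controlled Poisson jumps are the basic model of this situation, and their infinite-horizon linear quadratic (LQ) theory was developed by Wu *et al.* [18]. Inverse optimal control (IOC) starts from an observed policy and looks for the cost behind it. Kalman [8] and Jameson and Kreindler [7] studied the deterministic LQ case. Casti [3] gave dynamic programming conditions for two general criteria to share an optimal feedback. Do [4] constructed inverse optimal stabilizers for systems with jumps.

Inverse reinforcement learning (IRL) [12] approaches the same problem through data. Sun and Jia [16] proposed a model-free method for stochastic LQ systems. Du *et al.* [5] treated Poisson jumps and studied the family of weights *equivalent* to those of the expert. Günther *et al.* [6] described all equivalent weights for LQ games with control-dependent Brownian noise. These works assume that the cost is quadratic, and they return a cost that reproduces the policy. That cost need not be the true one, which matters as soon as the dynamics change.

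Potential-based shaping [11] is the standard obstruction to recovering the true cost. Cao *et al.* [2] showed how to overcome it in finite entropy-regularized decision processes, for example by observing the expert in two environments. For diffusions, Nakano [10] proved uniqueness and stability of a scalar control penalty, and listed an unknown state cost as a direction for further work.

This paper studies the dynamics of [5] without assuming a parametric form for the cost. The drift reveals only $m$ directional derivatives of the value function. A controlled jump links them to derivatives in other directions at other points, and with two or more inputs the resulting equations are overdetermined. Put
$$d=\max\Big\{0,\ \tfrac{n(n+1)}2-mn\Big\},$$
so that $d=0$ exactly when $n\le 2m-1$. For $2\le m<n$, the contributions are the following.

1) We prove a converse of the LQ regulator theorem (Theorem 3.1). For a finite atomless jump measure and a Baire-generic system, every continuous, quadratically bounded separable cost that explains an LQ expert is quadratic. With known control weight, the equivalent costs form a set of dimension exactly $d$.

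2) We prove identifiability for nonlinear experts (Theorems 4.1 and 4.2). For finitely many jump types, uncontrolled diffusion and weakly controlled jumps, explicit rank conditions bound the ambiguity among regular state costs by $d$, given the control weight. When $n\le2m-1$, one Poisson process generically suffices for uniqueness.

3) In the uniqueness case of 2), we obtain a Lipschitz stability estimate under a Hessian bound. We also obtain an error bound for a model-free reconstruction of the value function from exact expectations.

Within the quadratic class, $d$ is the familiar count of unknowns minus equations. What is new, to our knowledge, is that the same number governs an infinite-dimensional class of costs. It never does when $m<n$ and the control enters only the drift (Proposition 2.1).

Section 2 formulates the problem. Sections 3 and 4 treat LQ experts and nonlinear experts, respectively. Section 5 gives an example, and Section 6 concludes.

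*Notation*: $W$ is a one-dimensional Brownian motion, and $\widetilde N$ is an independent compensated Poisson random measure with intensity $\lambda(de)ds$ on $\mathcal E=\mathbb R\setminus\{0\}$. They generate the filtration. $L^2_{\mathbb F}$ is the space of predictable square-integrable processes on $[0,\infty)$. We write $\mathbb S^n$ for the symmetric matrices, $\mathbb B_\rho$ for the open ball of radius $\rho$ about the origin, and $\langle\cdot,\cdot\rangle$ for the pairing of distributions with test functions. For vectors, $a\wedge b=ab^\top-ba^\top$. The constant $c$ may change from line to line.

## 2 Preliminaries and Problem Formulation

Consider
$$
dX=(AX+Bu)\,ds+(CX+Du)\,dW+\int_{\mathcal E}\big(E(e)X(s-)+F(e)u\big)\widetilde N(ds,de),\qquad X(0)=x, \tag{2.1}
$$
where $X\in\mathbb R^n$, $u\in\mathbb R^m$, and $E(\cdot),F(\cdot)$ belong to $L^2(\lambda)$. A matrix $K$ is a *stabilizer* if $\mathbb E|X(s)|^2\to0$ under $u=KX$ for every $x$.

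**Assumption 2.1.** We have $2\le m<n$ and $0<\lambda(\mathcal E)<\infty$, and (2.1) has a stabilizer.

A control $u\in L^2_{\mathbb F}$ is *admissible* if $\mathbb E\int_0^\infty|X|^2ds<\infty$. A *cost* is a pair of continuous functions $(q,r)$ with $|q(x)|\le c|x|^2$ and $|r(u)|\le c|u|^2$. No sign, convexity or differentiability is required. Set
$$\mathcal J(x;u)=\mathbb E\int_0^\infty\big[q(X)+r(u)\big]ds .$$

**Definition 2.1.** A *feedback* is a Lipschitz map $k$ with $k(0)=0$ such that $\mathbb E\int_0^\infty|X|^2ds\le c|x|^2$ under $u=k(X(s-))$. It is *optimal* for $(q,r)$ if it minimizes $\mathcal J(x;\cdot)$ over admissible controls for every $x$. A cost is *equivalent* to the expert's cost if the expert's feedback is optimal for it.

**Problem (IOC):** Given the expert's feedback, describe all equivalent costs, and decide when the true state cost is the only one.

Some structure such as separability is unavoidable, since $k$ is optimal for every nonnegative function of $u-k(x)$ that vanishes at zero.

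For a gain $K$, write $\hat A=A+BK$, $\hat C=C+DK$, $\hat E=E+FK$, and
$$
\Upsilon(P)=P\hat A+\hat A^\top P+\hat C^\top P\hat C+\int_{\mathcal E}\hat E^\top P\hat E\,d\lambda,\qquad
\Gamma(P)=B^\top P+D^\top P\hat C+\int_{\mathcal E}F^\top P\hat E\,d\lambda .
$$

**Lemma 2.1** ([18, Theorems 4.1 and 5.4]; see also [5, Section 2]). $K$ is a stabilizer if and only if $\Upsilon(P)<0$ for some $P>0$, and then $\Upsilon$ is invertible on $\mathbb S^n$. For $N,R>0$, exactly one pair $(P,K)$ with $P>0$ satisfies
$$\Upsilon(P)+N+K^\top RK=0,\qquad \Gamma(P)+RK=0. \tag{2.2}$$
This $K$ is optimal for $(x^\top Nx,u^\top Ru)$, with value function $x^\top Px$.

The generator of (2.1) is
$$
\begin{aligned}
\mathcal A^uU(x)={}&\nabla U\cdot(Ax+Bu)+\tfrac12(Cx+Du)^\top\nabla^2U\,(Cx+Du)\\
&+\int_{\mathcal E}\big[U(x+Ex+Fu)-U(x)-\nabla U(x)\cdot(Ex+Fu)\big]d\lambda .
\end{aligned}
$$
Its gradient in $u$ at $u=k(x)$ is
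$$
\mathcal L_kU=B^\top\nabla U+D^\top\nabla^2U\,(Cx+Dk)+\int_{\mathcal E}F^\top\big[\nabla U(x+Ex+Fk(x))-\nabla U(x)\big]d\lambda. \tag{2.3}
$$

The next proposition is the shaping argument of [11] in this setting.

**Proposition 2.1.** Suppose that some $\eta\neq0$ satisfies $\eta^\top B=\eta^\top D=0$ and $\eta^\top F(e)=0$ a.e. Then every expert has an infinite-dimensional family of equivalent costs with the same $r$. In particular, this holds whenever $D=0$ and $F=0$.

*Proof.* Let $U(x)=f(\eta^\top x)$ with $f\in C_c^\infty(\mathbb R\setminus\{0\})$. Then $h=\mathcal A^uU$ is continuous, does not depend on $u$, and satisfies $|h|\le c|x|^2$. Itô's formula gives $\mathbb E\int_0^\infty h(X)ds=-U(x)$ for every admissible control. Replacing $q$ by $q-h$ therefore only adds $U(x)$ to $\mathcal J$. The same identity shows that $f\mapsto h$ is injective. ∎

## 3 Generic Rigidity for Problem (IOC) with an LQ Expert

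In this section the control may enter the drift, the diffusion and the jumps, with no restriction on size. Fix target weights $N_{\mathcal T},R_{\mathcal T}>0$. Let $\mathcal S$ be the set of stabilizable systems $\Sigma=(A,B,C,D,E,F)$, with the $L^2(\lambda)$ topology on $E$ and $F$. By Lemma 2.1, $\mathcal S$ is an open subset of a Hilbert space. Write $(P,K)$ for the solution of (2.2) with the target weights.

**Theorem 3.1** (Rigidity). Let $2\le m<n$, and let $\lambda$ be finite, nonzero and atomless. For every system in a dense $G_\delta$ subset of $\mathcal S$, the following hold.

1) If $K$ is optimal for a cost $(q,r)$, then $q$ and $r$ are quadratic forms.

2) The functions $q$ for which $K$ is optimal for $(q,u^\top R_{\mathcal T}u)$ form a convex set of dimension $d$. In particular, $x^\top N_{\mathcal T}x$ is the only one if and only if $n\le 2m-1$.

The proof approximates any system by one whose optimality equation is annihilated by a test function. Adding rare jumps then produces a constraint that excludes a prescribed compact set of nonquadratic costs.

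### 3.1 Optimality Conditions for Nonsmooth Costs

We begin with two observations. First, $(P,K)$ depends continuously on $\Sigma$. Indeed, after $K$ is eliminated from (2.2), the derivative in $P$ is $\Upsilon$, so the implicit function theorem applies.

Second, systems can be *retuned*. Change $K,\hat E,F$ slightly while keeping $P,\hat C,D$ fixed. Since $P$ is invertible, a small change of $B$ restores the second equation in (2.2), and a small change of $\hat A$ restores the first. The result is a nearby system in $\mathcal S$ whose optimal gain is the new $K$.

Put $M(e)=I+\hat E(e)$. Let $\mathcal S'$ consist of the systems for which $\operatorname{rank}K=m$ and $M(e)$ is invertible a.e. This is a $G_\delta$ set, because $\lambda\{\det M=0\}$ is upper semicontinuous in $\Sigma$. Call a system in $\mathcal S'$ *tame* if $M$, $M^{-1}$ and $F$ are bounded.

Let $\mathcal Q$ be the dual of $L^1(|x|^2dx)\times L^1(|u|^2du)$, with the weak-$*$ topology. Its elements are the measurable, quadratically bounded pairs $\ell=(q,r)$, modulo null sets. Its closed balls are compact and metrizable.

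For $v\in L^2_{\mathbb F}$, the control $KX+v$ is admissible, and its state has the form $\Phi(s)x+Y(s)$. On $\mathcal S'$, the matrix $\Phi(s)$ is a.s. invertible and $K\Phi(s)$ is onto. Hence, for $\psi\in C_c^\infty(\mathbb R^n)$,
$$
I_{\psi,v}(\Sigma,\ell)=\int\psi(x)\,\mathcal J(x;KX+v)\,dx
$$
is well defined for $\ell\in\mathcal Q$. Call $\ell$ *weakly equivalent* at $\Sigma$ if $I_{\psi,v}\ge I_{\psi,0}$ for all $\psi\ge0$ and all $v$. Every equivalent cost is weakly equivalent. Write $V_\ell(x)=\mathcal J(x;KX)$, so that $|V_\ell|\le c|x|^2$.

**Lemma 3.1.**

1) $I_{\psi,v}$ is jointly continuous on $\mathcal S'$ times any ball of $\mathcal Q$.

2) If $\Sigma$ is tame and $\ell$ is weakly equivalent, then, as distributions,
$$\mathcal A^{Kx}V_\ell+q+r\circ K=0,\qquad \mathcal L_KV_\ell+(\nabla r)\circ K=0. \tag{3.1}$$

*Proof.* 1) Let $(\Sigma_\nu,\ell_\nu)\to(\Sigma,\ell)$. Nearby closed loops share a strict quadratic Lyapunov function. The usual energy estimate for the difference of solutions gives $(\Phi_\nu,Y_\nu)\to(\Phi,Y)$ in $L^2(ds\times\mathbb P)$. Passing to subsequences, we may assume convergence a.e.

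Fix a point $(s,\omega)$ of convergence at which $\Phi$ is invertible. The images of $\psi\,dx$ under $x\mapsto\Phi_\nu x+Y_\nu$ have densities that converge uniformly and have a common compact support. The same holds for $x\mapsto K_\nu(\Phi_\nu x+Y_\nu)+v$. The integrals of $q_\nu$ and $r_\nu$ against these densities therefore converge. They are dominated by $c(|\Phi_\nu|^2+|Y_\nu|^2+|v|^2)$, which converges in $L^1$. Generalized dominated convergence proves the claim.

2) Fix $\psi\geq0$. Apply a constant perturbation $v$ on $[0,t]$ and none afterwards. By the Markov property, the averaged cost is
$$\mathbb E\int_0^t g_1(\Phi(s),Y(s),v)\,ds+\mathbb E\,g_2(\Phi(t),Y(t)),$$
where
$$g_1(\Phi,y,v)=\int\psi\,\big[q(\Phi x+y)+r(K(\Phi x+y)+v)\big]dx,\qquad g_2(\Phi,y)=\int\psi\,V_\ell(\Phi x+y)\,dx .$$
A change of variables shows that both functions are smooth for invertible $\Phi$. Their derivatives are polynomially bounded in $|\Phi|,|\Phi^{-1}|,|y|$. For a tame system, these quantities have moments of all orders on $[0,1]$.

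By Itô's formula, the right derivative of the averaged cost at $t=0$ is
$$H(v)=\big\langle \mathcal A^{Kx+v}V_\ell+q+r(K\cdot+v),\ \psi\big\rangle .$$
This expression follows from the chain rule when $V_\ell$ is smooth, and by mollification in general. The function $H$ is smooth and nonnegative, and $H(0)=0$. Hence $\nabla H(0)=0$. Every test function is a difference of nonnegative ones, so (3.1) follows. ∎

### 3.2 Annihilating Test Functions

For $b\in\mathbb N$, let $\kappa_b$ be the Fejér kernel on $\mathbb R$, whose Fourier transform is $(1-|\tau|/b)_+$. For a quadratically bounded function $f$, define
$$f^{(b)}(x)=\int_{\mathbb R}\kappa_b(t)\,e^{-2t}f(e^tx)\,dt .$$
This operation is weak-$*$ continuous, and $f^{(b)}\to f$ as $b\to\infty$. Equations (3.1) are invariant under simultaneous dilation, so they also hold for $(V_\ell^{(b)},q^{(b)},r^{(b)})$.

Let $\mathbb H=\{x_n>0\}$. The Mellin transform of $\varphi\in C_c^\infty(\mathbb H;\mathbb R^m)$ is
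$$\tilde\varphi(s,y)=\int_0^\infty\varphi(ty,t)\,t^{s+n-1}dt,\qquad s\in\mathbb C,\ y\in\mathbb R^{n-1}.$$
It is entire in $s$. Call $\varphi$ *$b$-nondegenerate* if $\tilde\varphi(1+\mathrm i\tau,\cdot)\not\equiv0$ for every $|\tau|\le b$.

**Lemma 3.2.** Let $\varphi$ be $b$-nondegenerate, let $|V|\le c|x|^2$, and put $U=V^{(b)}$. Suppose that
$$\big\langle F^\top(\nabla U)(M\,\cdot),\varphi\big\rangle=0\qquad\text{for all }F\in\mathbb R^{n\times m},\ M\in GL_n .$$
Then $U$ is a.e. equal to a quadratic form.

*Proof.* The hypothesis is preserved when $V$ is replaced by $V\circ G$ with $G\in GL_n$. Average over $G$ with a smooth probability density supported near $I$. The averaged $V$ and $U$ are smooth away from the origin. By scaling, their derivatives of order $l$ are $O(|x|^{2-l})$. The averages converge to the original functions as the density concentrates, so it suffices to treat this case.

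Let $w$ be a component of $\nabla U$. By continuity, $\int w(Mx)\varphi(x)dx=0$ for every square matrix $M$. Differentiate $l$ times in the entries of $M$, at the matrix given by $Mx=x_nz$ with $z\ne0$. This gives
$$\int x^\beta\,(\partial^\gamma w)(x_nz)\,\varphi(x)\,dx=0,\qquad |\beta|=|\gamma|=l .$$
The function $h(\sigma)=e^{(l-1)\sigma}(\partial^\gamma w)(e^\sigma z)$ is the convolution of a bounded function with $\kappa_b$. Its Fourier transform is thus supported in $[-b,b]$. Substituting $x=(ty,t)$ and replacing $z$ by $e^\sigma z$, we obtain
$$\iint h(\sigma+\log t)\,y^\alpha\varphi(ty,t)\,t^n\,dy\,dt=0\qquad(\sigma\in\mathbb R,\ |\alpha|\le l).$$

These are convolution equations with symbols $\int y^\alpha\tilde\varphi(1+\mathrm i\tau,y)dy$. A nonzero compactly supported function has a nonzero moment. By compactness of $[-b,b]$, the symbols have no common zero in that interval once $l$ is large.

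Wiener's theorem [14, Theorem 9.3] states that if an integrable kernel annihilates $h\in L^\infty$, then $\hat h$ is supported in the zero set of its symbol. Hence $h=0$. Thus $\nabla^lw=0$ on the connected set $\mathbb R^n\setminus\{0\}$, and $w$ is a polynomial. The bound $|w|\le c|x|$ makes it linear. ∎

Since $m<n$, we may choose orthonormal coordinates in which $Kx$ does not depend on $x_1$. Let $O_\theta$ be the rotation of the $(x_1,x_2)$-plane through the angle $\theta$, and put
$$Z=x_1\partial_2-x_2\partial_1,\qquad \Xi_p=Z\prod_{l=1}^p(Z^2+l^2).$$
If $g$ is a distribution and $\vartheta$ is a trigonometric polynomial of degree at most $p$, integration by parts in $\theta$ gives
$$\Xi_p\int_{-\pi}^{\pi}g(O_\theta x)\,\vartheta(\theta)\,d\theta=0. \tag{3.2}$$
Finally, the local part of $\mathcal L_K$ is
$$\mathcal L^{\rm loc}U=\Big(B-\int_{\mathcal E} F\,d\lambda\Big)^{\!\top}\nabla U+D^\top\nabla^2U\,\hat Cx .$$

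**Lemma 3.3.** For all $p,b\in\mathbb N$ there is a real $b$-nondegenerate $\varphi$ such that:

(i) $\langle\mathcal L^{\rm loc}U,\varphi\rangle=0$ for every distribution $U$;

(ii) each component of $\varphi$ annihilates every distribution in $\ker\Xi_p$ and in $\ker\partial_1$.

*Proof.* Real differential operators with polynomial coefficients form an Ore domain: there are no zero divisors, and any two nonzero elements have a nonzero common left multiple [9, Chapters 1–2]. Let $Q\neq0$ be a common left multiple of $\Xi_p$ and $\partial_1$. Since $m\ge2$, the operator $\mathcal L^{\rm loc}$ has at least two components. There are therefore $Q_1,Q_2$, not both zero, with
$$Q_1Q\mathcal L_1^{\rm loc}+Q_2Q\mathcal L_2^{\rm loc}=0 .$$
Put $\varphi_i=(Q_iQ)^*\psi$ for $i=1,2$, and $\varphi_i=0$ for $i>2$. Choose $\psi\in C_c^\infty(\mathbb H)$ so that $\varphi\ne0$. Then (i) and (ii) hold.

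It remains to remove zeros of the Mellin transform. Suppose that $\tilde\varphi(s_0,\cdot)\equiv0$, and set
$$\varphi^\flat(x)=\int_0^1\varphi(tx)\,t^{s_0+n-1}dt .$$
This function vanishes for small $x_n$ and outside the cone over $\operatorname{supp}\varphi$. It vanishes for large $x_n$ because $\tilde\varphi(s_0,\cdot)\equiv0$. It is thus a test function on $\mathbb H$. Since $(x\cdot\nabla+n+s_0)\varphi^\flat=\varphi$, its Mellin transform is $\tilde\varphi/(s_0-s)$.

Property (i) passes to $\varphi^\flat$ because $\mathcal L^{\rm loc}$ is homogeneous under dilations. For (ii), let $g\in\ker\Xi_p$, and take a radial cutoff $\chi$ equal to one near $\operatorname{supp}\varphi^\flat$. All dilates of $\chi g$ lie in $\ker\Xi_p$, and $\chi\,\varphi(t\,\cdot)=0$ for small $t$. Hence
$$\langle g,\varphi_i^\flat\rangle=\int_0^1\langle\chi g,\varphi_i(t\,\cdot)\rangle\,t^{s_0+n-1}dt=0 .$$
For $g\in\ker\partial_1$, use a cutoff depending only on $x_n$.

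Fix $i$ and $y$ with $\tilde\varphi_i(\cdot,y)\not\equiv0$. This entire function has finitely many zeros, counted with multiplicity, on the segment $1+\mathrm i[-b,b]$. Each division removes one, so finitely many divisions give a $b$-nondegenerate function. Dividing at conjugate points in pairs keeps it real. ∎

### 3.3 Proof of Theorem 3.1

**Step 1: Reduction to compact convex sets.** Choose a countable dense set among the elements $\Lambda$ of the predual of $\mathcal Q$ that annihilate all pairs of quadratic forms. For such $\Lambda$ and for $a,b\in\mathbb N$, put
$$\mathcal K=\{\ell\in\mathcal Q:\ \|\ell\|\le a,\ \Lambda(\ell^{(b)})\ge1\}.$$
These countably many sets are compact and convex. If $\ell$ is not a pair of quadratic forms, then neither is $\ell^{(b)}$ for large $b$, so $\ell$ belongs to one of them.

Call $\Sigma\in\mathcal S'$ *bad* for $\mathcal K$ if some $\ell\in\mathcal K$ is weakly equivalent at $\Sigma$. By Lemma 3.1, the bad systems form a closed subset of $\mathcal S'$. By Baire's theorem, part 1) follows if, for each $\mathcal K$, the remaining systems of $\mathcal S'$ are dense in $\mathcal S$.

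**Step 2: A dense family of systems.** Start from any system in $\mathcal S$. After a small perturbation and retuning, we may assume that:

- $K$ has rank $m$;
- $(M,F)$ takes finitely many values $(M_j,F_j)$ on sets $\mathcal E_j$, with each $M_j$ invertible;
- $(M,F)=(I,0)$ on a set $\mathcal E_0$ of positive measure.

Choose coordinates as in Section 3.2. Since $\lambda$ is atomless, each $\mathcal E_j$ with $j\ne0$ carries an angle $\theta(e)$ whose normalized law is the Fejér density of degree $p\geq1$. Replace $M_j$ by $M_jO_{\theta(e)}$ and retune. For large $p$, the resulting tame system $\Sigma_0$ is as close to the original one as we wish. Let $\varphi$ be given by Lemma 3.3 for $\Sigma_0$, $p$ and $b$.

**Step 3: Separation.** Let $\mathcal K_0$ be the compact convex set of elements of $\mathcal K$ that are weakly equivalent at $\Sigma_0$. If it is empty, $\Sigma_0$ is not bad and we are done.

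For $\ell\in\mathcal K_0$, the function $V_\ell^{(b)}$ is not a quadratic form. Otherwise, since $K$ is onto, the second equation in (3.1) would make $r^{(b)}$ a quadratic form. The first would then do the same for $q^{(b)}$, contradicting $\Lambda(\ell^{(b)})\ge1$.

By Lemma 3.2, the continuous linear functionals $\ell\mapsto\langle F^\top(\nabla V_\ell^{(b)})(M\,\cdot),\varphi\rangle$ have no common zero on $\mathcal K_0$. By compactness, finitely many of them have no common zero. These map $\mathcal K_0$ onto a compact convex set that misses the origin. Separate this set from the origin and absorb the coefficients into the matrices $F$. We obtain finitely many pairs $(F'_\alpha,M'_\alpha)$ such that
$$\Theta(\Sigma_0,\ell)>0\ \text{ on }\mathcal K_0,\qquad\text{where}\quad
\Theta(\Sigma,\ell)=\sum_\alpha\big\langle F_\alpha'^{\top}(\nabla V_\ell^{(b)})(M'_\alpha\,\cdot),\varphi\big\rangle . \tag{3.3}$$
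Here $V_\ell$ is computed for $\Sigma$. By Lemma 3.1 with $v=0$ and the locally uniform quadratic bound on $V_\ell$, the function $\Theta$ is continuous on $\mathcal S'\times\mathcal K$.

**Step 4: Adding rare jumps.** For each $\alpha$, choose two subsets of $\mathcal E_0$ of measure $\varepsilon$, all of them disjoint. On the first put $(M,F)=(M'_\alpha,F'_\alpha)$. On the second put
$$(M,F)=\big(M'_\alpha O_\theta,\ -(1+2\cos\theta)F'_\alpha\big),$$
with $\theta$ uniformly distributed.

The mean of $1+2\cos\theta$ is $1$, and the mean of $(1+2\cos\theta)O_\theta$ is $I$. Hence $\int F\,d\lambda$ and $\int F^\top P\hat E\,d\lambda$ are unchanged, and retuning changes only $\hat A$. We obtain tame systems $\Sigma_\varepsilon\to\Sigma_0$ with the same $K$ and the same $\mathcal L^{\rm loc}$.

Suppose that $\ell_\varepsilon\in\mathcal K$ is weakly equivalent at $\Sigma_\varepsilon$ along a sequence $\varepsilon\to0$. Pair the identity
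$$\mathcal L_KV_{\ell_\varepsilon}^{(b)}+(\nabla r_\varepsilon^{(b)})\circ K=0$$
with $\varphi$. The local part disappears by (i). The term containing $r_\varepsilon$ lies in $\ker\partial_1$, and every jump term containing a rotation lies in $\ker\Xi_p$ by (3.2). These disappear by (ii). What remains is
$$\varepsilon\,\Theta(\Sigma_\varepsilon,\ell_\varepsilon)=0 .$$
By Lemma 3.1, a subsequence of $\ell_\varepsilon$ converges to some $\ell\in\mathcal K_0$. Then $\Theta(\Sigma_0,\ell)=0$, contradicting (3.3). Thus $\Sigma_\varepsilon$ is not bad for small $\varepsilon$, which proves 1).

**Step 5: The dimension.** The condition that $\Gamma:\mathbb S^n\to\mathbb R^{m\times n}$ have maximal rank is open. To see that it is dense, take $\Sigma_0$ as in Step 2. Since $\Gamma(P)=-R_{\mathcal T}K\ne0$, there is a linear map $\Gamma_*$ of maximal rank with $\Gamma_*(P)=\Gamma(P)$. Using matrix units, write
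$$(\Gamma_*-\Gamma)(\Delta)=\sum_\alpha F_\alpha^\top\Delta\hat E_\alpha .$$
Assign the values $(\hat E_\alpha,F_\alpha)$ to disjoint subsets of $\mathcal E_0$ of measure $\varepsilon$, and retune. The matrix $B$ is unchanged, so $\Gamma$ becomes $(1-\varepsilon)\Gamma+\varepsilon\Gamma_*$. This has maximal rank for all but finitely many $\varepsilon$.

Intersect this open dense set with the set obtained for 1). There $\dim\ker\Gamma=d$, and every equivalent state cost is $x^\top Nx$ for some $N$. Its value function is $x^\top(P+\Delta)x$, where $N=N_{\mathcal T}-\Upsilon(\Delta)$. By Itô's formula, the part of $\mathcal J(x;KX+v)$ that is linear in $v$ equals
$$2\,\mathbb E\int_0^\infty v^\top\Gamma(\Delta)\Phi(s)x\,ds .$$
Optimality therefore forces $\Gamma(\Delta)=0$. Conversely, every small $\Delta\in\ker\Gamma$ gives an equivalent weight by Lemma 2.1. Convexity holds because $\mathcal J$ is affine in $q$. This proves 2). ∎

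In summary, for a generic system the quadratic weights studied in [5] account for all separable explanations of an LQ expert.

## 4 Identifiability for Problem (IOC) with a Nonlinear Expert

Theorem 3.1 concerns linear experts and does not certify any particular system. This section gives explicit rank conditions and allows the expert to be nonlinear. Throughout, $r(u)=u^\top Ru$ with $R>0$ known.

**Assumption 4.1.** We have $D=0$ and $\operatorname{rank}B=m$. The measure $\lambda$ consists of $J$ atoms $e_j$ with masses $\lambda_j>0$. The jump coefficients are $E(e_j)=E_j$ and $F(e_j)=\delta F_j$, where $\delta>0$ is a parameter. Each $M_j=I+E_j$ is invertible, and the system with $\delta=0$ is stabilizable.

**Assumption 4.2.** For every $\eta\ne0$ with $B^\top\eta=0$, there is an index $j$ such that
$$B^\top E_j^\top\eta\wedge F_j^\top\eta\neq0\qquad\text{and}\qquad B^\top M_l^{-\top}M_j^\top\eta\ne0\ \text{ for all }l\ne j .$$

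Define
$$\mathcal N=\Big\{\Delta\in\mathbb S^n:\ \Delta B=0,\ \ \sum_j\lambda_jF_j^\top\Delta E_jB\ \text{ is symmetric}\Big\}.$$
Call a function $U$ *regular* if $U\in C^1$, $U(0)=0$ and $|\nabla U(x)|\le c|x|$. Call a state cost *regular* if its value function is regular. The family in Proposition 2.1 preserves regularity, so this requirement alone does not remove the infinite-dimensional ambiguity. We use the norm
$$\|f\|_*=\sup_{\rho>0}\frac1{\omega(\rho)}\Big(\frac1{|\mathbb B_\rho|}\int_{\mathbb B_\rho}|f|^2\Big)^{1/2},\qquad \omega(\rho)=\max\{\rho^{1/2},\rho^{3/2}\}.$$
It is finite whenever $|f(x)|\le c|x|$.

**Theorem 4.1** (Identifiability and stability). Let Assumptions 4.1 and 4.2 hold. For every $L>0$ there is $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.

1) For every $L$-Lipschitz feedback $k$, the regular state costs for which $k$ is optimal lie in an affine space of dimension at most $\dim\mathcal N$.

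2) Let $\mathcal N=\{0\}$. Let the $L$-Lipschitz feedbacks $k,k'$ be optimal for $q,q'$. Suppose that the value functions $V,V'$ are $C^2$ with Hessians bounded by $L$. Then
$$\|\nabla V-\nabla V'\|_*\le\frac c\delta\|k-k'\|_*,\qquad \|q-q'\|_{H^{-1}(\mathbb B_\rho)}\le\frac{c_\rho}\delta\|k-k'\|_*\quad(\rho>0).$$
The constants do not depend on $\delta$ or on the experts. If $C=0$, then $H^{-1}$ may be replaced by $L^2$.

**Theorem 4.2** (Genericity). Fix $B$ of rank $m$ and the masses $\lambda_j$, and suppose that $J(m-1)\ge n-m$. For all $(E_j,F_j)_{j\le J}$ outside a proper algebraic subset, Assumption 4.2 holds and $\dim\mathcal N=d$.

The number of jump types is optimal up to a factor of two: if $Jm<n-m$, Proposition 2.1 applies.

### 4.1 A Uniform Estimate for the Optimality Operator

Put $B_\delta=B-\delta\sum_j\lambda_jF_j$ and $\Psi_j(x)=M_jx+\delta F_jk(x)$. For small $\delta$, the maps $\Psi_j$ are bi-Lipschitz, uniformly over $L$-Lipschitz $k$. Formula (2.3) becomes
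$$\mathcal L_kU=B_\delta^\top\nabla U+\delta\sum_j\lambda_jF_j^\top(\nabla U)\circ\Psi_j. \tag{4.1}$$

**Lemma 4.1.** Let $X^v$ be the state under $u=k(X^v(s-))+v$, where $v\in\mathbb R^m$ is constant. For every regular $U$,
$$\lim_{t\downarrow0}\frac{\mathbb E\,U(X^v(t))-\mathbb E\,U(X^0(t))}t=\nabla U(x)\cdot B_\delta v+\sum_j\lambda_j\big[U(\Psi_j(x)+\delta F_jv)-U(\Psi_j(x))\big]. \tag{4.2}$$
If $k$ is optimal for a regular cost with value function $V$, then $\mathcal L_kV+2Rk=0$.

*Proof.* Condition on the jumps in $[0,t]$. If there is no jump, then $X^v(t)-X^0(t)=tB_\delta v+O(t^{3/2})$ in $L^2$, because $D=0$. This gives the first term. A single jump of type $j$ has probability $\lambda_jt+O(t^2)$. Given this event, the two states converge to $\Psi_j(x)+\delta F_jv$ and $\Psi_j(x)$, which gives the sum. Two or more jumps have probability $O(t^2)$. They contribute $o(t)$ by Hölder's inequality, since all moments are finite.

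Now use $k+v$ until time $t$ and $k$ afterwards. Subtract the optimal cost, divide by $t$ and let $t\downarrow0$. It follows that $2k(x)^\top Rv+v^\top Rv$ plus the right side of (4.2), with $U=V$, is nonnegative. It vanishes at $v=0$, so its gradient there is zero. ∎

A *symbol* is a continuous, even, matrix-valued function on $\mathbb R^n\setminus\{0\}$ that is homogeneous of degree zero. Write $\mathrm{Op}(a)$ for the Fourier multiplier on $L^2$ with symbol $a$, and put $\sigma(\xi)=\xi\xi^\top/|\xi|^2$.

Tartar's commutation lemma [17] states that the commutator of $\mathrm{Op}(a)$ with multiplication by $\chi\in C_c$ is compact on $L^2$. Consequently, for an open set $G$,
$$f_\nu\rightharpoonup0\text{ in }L^2\ \text{ and }\ f_\nu\to0\text{ in }L^2_{\rm loc}(G)\quad\Longrightarrow\quad\mathrm{Op}(a)f_\nu\to0\text{ in }L^2_{\rm loc}(G). \tag{4.3}$$

The next lemma handles the nonlinear jump maps. It is a qualitative relative of Calderón's estimates [1], and it has a short direct proof.

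**Lemma 4.2.** Let $M\in GL_n$, and let $\Psi_\nu$ be Lipschitz maps whose Jacobian matrices satisfy $\|\Psi_\nu'-M\|_\infty\to0$. For every symbol $a$, uniformly in $f\in L^2$,
$$\big\|\mathrm{Op}(a)(f\circ\Psi_\nu)-\big(\mathrm{Op}(a\circ M^\top)f\big)\circ\Psi_\nu\big\|_{2}\le o(1)\|f\|_2 .$$

*Proof.* The identity is exact for linear maps, so we may assume $M=I$. For vector fields, let $T_\nu w=(\Psi_\nu')^\top(w\circ\Psi_\nu)$. A change of variables gives $\|T_\nu^*T_\nu-I\|\to0$. By the chain rule, $T_\nu$ maps the space of $L^2$ gradient fields onto itself. The orthogonal projection onto this space is $\Pi=\mathrm{Op}(\sigma)$.

Thus $(I-\Pi)T_\nu\Pi=0$. If $\Pi g=0$ and $\Pi w=w$, then $(T_\nu g,T_\nu w)_{L^2}=o(1)\|g\|\|w\|$. Hence $\|\Pi T_\nu(I-\Pi)\|\to0$, and so $\|\Pi T_\nu-T_\nu\Pi\|\to0$.

Composition with $\Psi_\nu$ differs from $T_\nu$ by $o(1)$ in operator norm. The claim therefore holds for the entries of $\sigma$, and hence for polynomials in them. By the Stone–Weierstrass theorem, these polynomials are uniformly dense among scalar symbols. ∎

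Let $\pi$ be the orthogonal projection of $L^2(\mathbb B_1;\mathbb R^n)$ onto $\{x\mapsto\Delta x:\Delta\in\mathcal N\}$.

**Proposition 4.1.** Under Assumptions 4.1 and 4.2, for every $L$ there are $\delta_0,c>0$ such that
$$\|\nabla U\|_*\le c\big(\delta^{-1}\|\mathcal L_kU\|_*+\|\pi\nabla U\|_{L^2(\mathbb B_1)}\big) \tag{4.4}$$
for all $0<\delta\le\delta_0$, all $L$-Lipschitz $k$ with $k(0)=0$, and all regular $U$.

*Proof.* We use a blow-up argument in the manner of [15].

**Step 1: Rescaling.** If (4.4) fails, there are $\delta_\nu\to0$, $k_\nu$ and $U_\nu$ with
$$\|\nabla U_\nu\|_*=1,\qquad \delta_\nu^{-1}\|\mathcal L_{k_\nu}U_\nu\|_*\to0,\qquad \pi\nabla U_\nu\to0 .$$
Choose a radius $\rho_\nu$ at which the quotient defining $\|\nabla U_\nu\|_*$ is at least $1/2$. Put $w_\nu(x)=\nabla U_\nu(\rho_\nu x)/\omega(\rho_\nu)$. The root mean square of $w_\nu$ on $\mathbb B_1$ is at least $1/2$. On any ball $\mathbb B_\rho$ it is at most
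$$\omega(\rho\rho_\nu)/\omega(\rho_\nu)\le\omega(\rho). \tag{4.5}$$

Let $\Psi_{j,\nu}$ be the jump maps for the $L$-Lipschitz map $k_\nu(\rho_\nu\,\cdot)/\rho_\nu$. They fix the origin, and their Jacobian matrices converge uniformly to $M_j$. Put $g_\nu=\sum_j\lambda_jF_j^\top w_\nu\circ\Psi_{j,\nu}$, which is bounded in $L^2_{\rm loc}$. By (4.1),
$$\delta_\nu^{-1}B_{\delta_\nu}^\top w_\nu+g_\nu\to0\quad\text{in }L^2_{\rm loc}.$$
Since $w_\nu$ is a gradient, the operator $(B_{\delta_\nu}^\top\nabla)\wedge$ annihilates the first term. Therefore
$$B^\top w_\nu\to0\ \text{ in }L^2_{\rm loc},\qquad (B^\top\nabla)\wedge g_\nu\to0\ \text{ in }H^{-1}_{\rm loc}. \tag{4.6}$$

**Step 2: The weak limit is zero.** Along a subsequence, $w_\nu\rightharpoonup w=\nabla U$ in $L^2_{\rm loc}$, and $\rho_\nu$ converges in $[0,\infty]$. Also $w_\nu\circ\Psi_{j,\nu}\rightharpoonup w\circ M_j$, so
$$B^\top\nabla U=0,\qquad \sum_j\lambda_j(B^\top\nabla)\wedge F_j^\top(w\circ M_j)=0. \tag{4.7}$$

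The first equation shows that the operators $B^\top M_l^{-\top}\nabla$ annihilate $w\circ M_l$. As usual for sums of ridge functions [13], we isolate the $j$th term by applying $\prod_{l\ne j}|B^\top M_l^{-\top}\nabla|^2$. This gives $p_j(\nabla)U=0$, where
$$p_j(\eta)=\big(B^\top M_j^\top\eta\wedge F_j^\top\eta\big)\prod_{l\ne j}\big|B^\top M_l^{-\top}M_j^\top\eta\big|^2 .$$
Assumption 4.2 says that $B^\top\eta,p_1(\eta),\dots,p_J(\eta)$ have no common real zero except the origin. By (4.5), $U$ is tempered. Its Fourier transform is thus supported at the origin, and $U$ is a polynomial. Using (4.5) for both large and small $\rho$ gives $w=\Delta x$. By (4.7), $\Delta\in\mathcal N$.

If $\rho_\nu\to0$, the left side of (4.5) tends to $\rho^{1/2}$ for every $\rho$. If $\rho_\nu\to\infty$, it tends to $\rho^{3/2}$. Either bound forces $\Delta=0$. In the remaining case, $\nabla U_\nu$ converges weakly on $\mathbb B_1$ to a positive multiple of $\Delta x$, and $\pi\nabla U_\nu\to0$ forces $\Delta=0$. Hence $w=0$.

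**Step 3: The convergence is strong.** This step follows the localization idea of [17]. Write $w_\nu=\nabla f_\nu$, where $f_\nu$ has mean zero on $\mathbb B_1$. By Rellich's theorem, $f_\nu\to0$ in $L^2_{\rm loc}$. Choose $\rho$ so large that $G=\bigcap_jM_j\mathbb B_\rho$ contains $\overline{\mathbb B}_1$. Take $\chi\in C_c^\infty$ equal to one on a ball containing $\overline{\mathbb B}_1$ and all the sets $\Psi_{j,\nu}(\mathbb B_\rho)$. Then $z_\nu=\nabla(\chi f_\nu)$ satisfies
$$z_\nu\rightharpoonup0,\qquad \mathrm{Op}(I-\sigma)z_\nu=0,\qquad B^\top z_\nu\to0\quad\text{in }L^2(\mathbb R^n). \tag{4.8}$$

The field $h_\nu=\sum_j\lambda_jF_j^\top z_\nu\circ\Psi_{j,\nu}$ converges weakly to zero and equals $g_\nu$ on $\mathbb B_\rho$. For $1\le i\le n$, define a symbol by $a_i(\xi)h=\xi_i|\xi|^{-2}\,B^\top\xi\wedge h$. We claim that
$$\mathrm{Op}(a_i)h_\nu\to0\quad\text{in }L^2_{\rm loc}(\mathbb B_\rho). \tag{4.9}$$
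Indeed, let $\chi_1\in C_c^\infty(\mathbb B_\rho)$. By (4.6) and Rellich's theorem, $(B^\top\nabla)\wedge(\chi_1h_\nu)\to0$ in $H^{-1}$. This controls the frequencies $|\xi|\ge1$ of $\mathrm{Op}(a_i)(\chi_1h_\nu)$. For $|\xi|\le1$, the Fourier transforms of $\chi_1h_\nu$ are uniformly bounded and tend to zero pointwise. The commutation lemma now gives (4.9).

Let $\beta_l(\xi)=|B^\top M_l^{-\top}\xi|^2/|\xi|^2$. Since $\hat z_\nu(\eta)$ is parallel to $\eta$,
$$\|\mathrm{Op}(\beta_l\circ M_l^\top)z_\nu\|_2\le c\|B^\top z_\nu\|_2\to0 .$$
By Lemma 4.2, $\mathrm{Op}(\beta_l)(z_\nu\circ\Psi_{l,\nu})\to0$ in $L^2$.

Apply $\prod_{l\ne j}\mathrm{Op}(\beta_l)$ to (4.9), using (4.3). The terms of $h_\nu$ with $l\ne j$ tend to zero, and hence so does the $j$th term. Lemma 4.2 and a change of variables then give
$$\mathrm{Op}(c_{ij})z_\nu\to0\ \text{ in }L^2_{\rm loc}(M_j\mathbb B_\rho),\qquad
c_{ij}(\eta)=\Big(a_i\prod_{l\ne j}\beta_l\Big)(M_j^\top\eta)\,F_j^\top. \tag{4.10}$$

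We have $c_{ij}(\eta)\eta=(M_j^\top\eta)_i\,|M_j^\top\eta|^{-2J}p_j(\eta)$. By Assumption 4.2, the symbol obtained by stacking $I-\sigma$, $B^\top$ and all the $c_{ij}$ is injective at every $\eta\ne0$. Its Moore–Penrose left inverse is again a symbol. Applying this inverse to (4.8) and (4.10), and using (4.3), gives $z_\nu\to0$ in $L^2_{\rm loc}(G)$. Thus $w_\nu\to0$ in $L^2(\mathbb B_1)$, contradicting Step 1. ∎

### 4.2 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* 1) For fixed $k$, let $V_q$ be the cost of using $k$. The map $q\mapsto V_q$ is affine. It is also injective: if $V_q=V_{q'}$, the Markov property gives $\mathbb E\int_0^t(q-q')(X)ds=0$ for all $t$ and $x$, so $q=q'$.

By Lemma 4.1, differences of value functions of regular equivalent costs lie in $\ker\mathcal L_k$. By (4.4), the map $U\mapsto\pi\nabla U$ is injective on the regular functions in this kernel. This gives the dimension bound.

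2) Lemma 4.1 gives
$$\mathcal L_k(V-V')=-2R(k-k')+(\mathcal L_{k'}-\mathcal L_k)V' .$$
The right side is bounded pointwise by $c|k-k'|$. Since $\pi=0$, the first estimate follows from (4.4).

By Itô's formula, $q=-\mathcal A^{k(x)}V-k^\top Rk$, and likewise for $q'$. Hence
$$q-q'=-\mathcal A^{k(x)}(V-V')+O(|x|\,|k-k'|).$$
The drift and jump terms are bounded in $L^2(\mathbb B_\rho)$ by $c_\rho\|\nabla V-\nabla V'\|_*$. For the jump terms this uses Poincaré's inequality on a larger ball. The second-order term satisfies the same bound in $H^{-1}(\mathbb B_\rho)$, and it is absent if $C=0$. ∎

*Proof of Theorem 4.2.* We may assume that every $M_j$ is invertible. Fix a unit vector $\eta\in\ker B^\top$, and put $\xi_j=M_j^\top\eta$. If Assumption 4.2 fails at $\eta$, each $j$ satisfies one of the following:

(a) $B^\top\xi_j\wedge F_j^\top\eta=0$;

(b) $B^\top M_{l(j)}^{-\top}\xi_j=0$ for some $l(j)\ne j$.

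Fix one of the finitely many patterns. Parameters for which two of the $\xi_j$ are parallel have codimension $n-1\ge n-m$, so consider the others.

First take the indices that lie on cycles of $j\mapsto l(j)$, and fix their vectors $\xi_j$. Each such index $l$ has exactly one predecessor $j$ on its cycle. Since $\xi_j$ is not parallel to $\xi_l$, condition (b) has codimension $m$ among the matrices with $M_l^{-\top}\xi_l=\eta$.

The remaining indices can be ordered so that $l(j)$, when defined, has been treated before $j$. Each then imposes a condition of codimension at least $m-1$ on its own pair $(M_j,F_j)$. The total codimension is at least $J(m-1)\ge n-m$.

The vector $\eta$ ranges over a sphere of dimension $n-m-1$. The failure set is therefore semialgebraic of positive codimension, and it lies in a proper algebraic subset.

Next put $n_0=n-m$, and let the columns of $Q$ be a basis of $\ker B^\top$. Writing $\Delta=QHQ^\top$ identifies $\mathcal N$ with the kernel of the map that sends $H\in\mathbb S^{n_0}$ to the skew part of $\sum_j\lambda_j\bar F_j^\top H\bar E_j$. Here $\bar F_j=Q^\top F_j$ and $\bar E_j=Q^\top E_jB$ are arbitrary $n_0\times m$ matrices. It suffices to give one choice for which this map has maximal rank.

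Let $n_1=\min\{n_0,m-1\}$, and take $\bar F_j=0$ for $j>1$. Let $\bar F_1$ have ones at the positions $(a,a)$ and $\bar E_1$ at the positions $(a,a+1)$, for $a\le n_1$, with zeros elsewhere. Suppose that $H$ lies in the kernel and is supported on the leading $n_1\times n_1$ block. Then $H_{a,b}=H_{a-1,b+1}$ for $1\le a,b\le n_1$, where entries outside the block are read as zero. Iterating gives $H=0$.

The rank is thus at least $\frac{n_1(n_1+1)}2=\min\{\frac{n_0(n_0+1)}2,\frac{m(m-1)}2\}$, which is maximal. Since
$$\tfrac{n_0(n_0+1)}2-\tfrac{m(m-1)}2=\tfrac{n(n+1)}2-mn,$$
the generic dimension of $\mathcal N$ is $d$. ∎

The bound $d$ is attained. For an LQ expert, the gain stays bounded as $\delta\to0$, and $\dim\ker\Gamma\ge d$. The equivalent quadratic costs therefore already span $d$ dimensions. Under the conclusion of Theorem 4.2, every regular equivalent cost is consequently quadratic for small $\delta$.

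### 4.3 Model-Free Reconstruction

The gradient of (4.2) at $v=0$ is $\mathcal L_kU(x)$. For any regular trial function $U$, the learner can therefore obtain $\mathcal L_kU$ from short-time expectations under the probing policies $k+v$. This requires neither the system matrices nor the jump intensities.

**Corollary 4.1.** In the setting of Theorem 4.1, let $\mathcal N=\{0\}$, and let the expert have a regular value function $V$. Let $\widehat V$ minimize $\|\mathcal L_kU+2Rk\|_*$ over a finite-dimensional space $\mathcal V$ of regular functions. Then
$$\|\nabla\widehat V-\nabla V\|_*\le\frac c\delta\,\inf_{U\in\mathcal V}\|\nabla U-\nabla V\|_*,$$
where $c$ does not depend on $\mathcal V$.

*Proof.* By Lemma 4.1, the residual of $U$ is $\mathcal L_k(U-V)$. The maps $\Psi_j$ are uniformly bi-Lipschitz and fix the origin, so its norm is at most $c\|\nabla U-\nabla V\|_*$. Apply (4.4) to $\widehat V-V$ and use minimality. ∎

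In summary, when $\mathcal N=\{0\}$, a convex problem built from trajectory expectations approximates the expert's own value function.

## 5 An Illustrative Example

Let $n=3$ and $m=2$, and let $\widetilde N$ be a compensated Poisson process of rate one. Consider
$$dX_1=(u_1-X_1)ds,\qquad dX_2=(u_2-X_2)ds,\qquad dX_3=-X_3\,ds+(X_2+\delta u_1)\,d\widetilde N .$$

For $\delta=0$, Proposition 2.1 gives an infinite-dimensional ambiguity. Even the quadratic weights $\operatorname{diag}(1,1-a,1+2a)$, with $-\frac12<a<1$, are all equivalent. This follows by shaping with $U=ax_3^2$.

For $\delta>0$, take $\eta=(0,0,1)^\top$. Then $B^\top E_1^\top\eta=(0,1)^\top$ and $F_1^\top\eta=(1,0)^\top$. Hence Assumption 4.2 holds and $\mathcal N=\{0\}$.

In this example uniqueness can be checked by hand whenever $\delta L<1$. The second component of $\mathcal L_kU=0$ says that $U=U(x_1,x_3)$. The first reads
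$$\partial_1U(x_1,x_3)+\delta\big[\partial_3U\big(x_1,\,x_3+x_2+\delta k_1(x)\big)-\partial_3U(x_1,x_3)\big]=0 .$$
As $x_2$ varies, $x_2+\delta k_1(x)$ takes every real value. Thus $\partial_3U$ does not depend on its second argument. The equation then gives $\partial_1U=0$, so $U$ is affine, and regularity gives $U=0$. Each such feedback is therefore optimal for at most one regular state cost.

## 6 Conclusion

We studied inverse optimal control for underactuated linear jump-diffusions with at least two inputs, without a parametric model of the cost. For finite atomless jump measures, a generic system admits only quadratic separable explanations of an LQ expert. For finitely many weakly controlled jump types and uncontrolled diffusion, explicit rank conditions give finite-dimensional ambiguity among regular costs for nonlinear experts. With known control weight, the generic threshold for identifying the true state cost is $n\le2m-1$ in both settings, provided in the second that there are at least $(n-m)/(m-1)$ jump types.

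The genericity in Theorem 3.1 is topological, and the constants in Theorem 4.1 come from a compactness argument. We have not treated single-input systems, nonlinear experts with strongly controlled jumps, or sampling error.

## References

[1] A. P. Calderón, Cauchy integrals on Lipschitz curves and related operators, *Proc. Natl. Acad. Sci. USA* 74 (1977).

[2] H. Cao, S. N. Cohen, Ł. Szpruch, Identifiability in inverse reinforcement learning, *NeurIPS* (2021).

[3] J. Casti, On the general inverse problem of optimal control theory, *J. Optim. Theory Appl.* 32 (1980) 491–497.

[4] K. D. Do, Inverse optimal control of stochastic systems driven by Lévy processes, *Automatica* 107 (2019).

[5] W. Du, N. Li, X. Li, Z. Q. Xu, Inverse optimal control for linear quadratic problem with Poisson jumps: model-free inverse reinforcement learning approaches, arXiv:2607.03169.

[6] L. Günther, K. Handwerker, F. Thömmes, B. Varga, S. Hohmann, Infinite-horizon inverse linear-quadratic differential games with state- and control-dependent noise, arXiv:2608.17939.

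[7] A. Jameson, E. Kreindler, Inverse problem of linear optimal control, *SIAM J. Control* 11 (1973) 1–19.

[8] R. E. Kalman, When is a linear control system optimal?, *J. Basic Eng.* 86 (1964) 51–60.

[9] J. C. McConnell, J. C. Robson, *Noncommutative Noetherian Rings*, American Mathematical Society, 2001.

[10] Y. Nakano, Inverse stochastic optimal controls, arXiv:2005.11485.

[11] A. Y. Ng, D. Harada, S. Russell, Policy invariance under reward transformations: theory and application to reward shaping, *ICML* (1999).

[12] A. Y. Ng, S. Russell, Algorithms for inverse reinforcement learning, *ICML* (2000).

[13] A. Pinkus, *Ridge Functions*, Cambridge University Press, 2015.

[14] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[15] L. Simon, Schauder estimates by scaling, *Calc. Var. Partial Differential Equations* 5 (1997).

[16] Z. Sun, G. Jia, Inverse reinforcement learning by expert imitation for the stochastic linear-quadratic optimal control problem, arXiv:2405.17085.

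[17] L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).

[18] J. Wu, M. Tang, Q. Meng, A stochastic linear-quadratic optimal control problem with jumps in an infinite horizon, *AIMS Math.* 8 (2023).
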